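# Local Parallel Flows and an Optimal Distributed Vizing Theorem for Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph flow convolutional network (GFCN) covers a graph by parallel flows and shares a 1D filter along each flow. We ask how many flows are needed if the cover must itself be computed locally. For simple graphs of maximum degree at most a fixed $\Delta$, we give a permutation-equivariant random rule that uses $\lfloor\Delta/2\rfloor+1$ flows. Its radius has a doubly exponential tail, and changing one edge changes a bounded expected number of labels. For $\Delta\ge3$, no smaller number of flows allows this. The flows can be made either oriented or alternating. The second version comes from a local form of Vizing's theorem: for fixed $\Delta$, a proper $(\Delta+1)$-edge-coloring can be found in $O(\log n)$ deterministic or $O(\log\log n)$ randomized LOCAL rounds. Both bounds are optimal for $\Delta\geq 3$, and they answer a question of Bernshteyn and Dhawan. The proof uses the Goldberg–Seymour theorem, and the constants grow very quickly with $\Delta$.

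## I. Introduction

The rows and columns of an image tell a convolution filter where to share its weights. Ji, Yang, Zhang and Tay [1] proposed to replace them, on a general graph, by *parallel flows*, which are families of disjoint paths and cycles. They covered any graph of maximum degree $\Delta$ by $O(\Delta^2)$ flows extracted from spanning trees, and left more systematic decompositions for future work.

Petersen's theorem [2] lowers this number to $\lceil\Delta/2\rceil$, but both constructions are global. Editing one edge may reassign filters throughout the graph, and a neighborhood seen in training may be decomposed differently in testing because of something far away. We show that for even $\Delta\ge4$ this is unavoidable with $\Delta/2$ flows. We also show that it can be avoided as soon as the number of flows exceeds $\Delta/2$.

We treat two structures that a 1D layer may need. An asymmetric filter needs a direction along each path. Pooling with size and stride two needs a pairing of consecutive vertices, which is supplied by splitting the flow into two matchings. This second requirement leads to Vizing's theorem [3], by which every simple graph has a proper $(\Delta+1)$-edge-coloring.

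The locality of Vizing's theorem has been studied in the LOCAL model [4]. Fix $\Delta\geq3$ and let $n$ be the number of vertices. Chang et al. [5] proved lower bounds of $\Omega(\log n)$ deterministic and $\Omega(\log\log n)$ randomized rounds. Their algorithm can be run in $\mathrm{poly}(\log\log n)$ rounds, but it uses $\Delta+\tilde O(\sqrt\Delta)$ colors. Su and Vu [6] reached $\Delta+2$ colors, and Bernshteyn [7] reached $\Delta+1$, in polylogarithmic time. After work of Christiansen [8], Bernshteyn and Dhawan [9] obtained $\tilde O(\log^5n)$ deterministic and $O(\log^2n)$ randomized rounds. They asked whether $O(\log n)$ deterministic or $o(\log n)$ randomized rounds suffice [9, Question 1.9]. Bourreau, Brandt and Narayanan [10] recently addressed the deterministic question for bipartite graphs, and we claim no priority for that case. We match both lower bounds on all simple graphs of bounded degree.

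Our coloring proof follows an outline of Csóka, Lippner and Pikhurko [11] from measurable combinatorics. They remove nearly perfect matchings, tolerate a sparse set of exceptional vertices, and set aside small sets with few outgoing edges. Coloring those sets costs them $O(\sqrt\Delta)$ extra colors. We contract the sets instead and color them by the Goldberg–Seymour theorem [12]. We then show that an exceptional vertex causes only one color conflict, which can be passed into smaller contracted sets until it disappears.

Several other tools have precedents. Bowen and Weilacher [13] collect sparse errors in a spare color. Sinkless orientation is used for degree splitting in [14], [15], and matchings are extracted by repeated halving in [16].

Section II states the main results and develops the common tools. Section III derives the stability of GFCN and proves optimality. We conclude in Section IV, and the longer proofs are in the appendices.

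## II. Local parallel flows

### A. Definitions and main results

Throughout, $G=(V,E)$ is a finite simple graph with $n$ vertices and maximum degree at most $\Delta$. A quantity is *bounded* if it has an upper bound depending only on $\Delta$ and other fixed constants. The network of [1] allows paths to end at any vertex, which gives part (a) below.

**Definition 1.**

(a) A *parallel flow* is a subgraph of maximum degree at most two. A *cover* is a family of flows containing every edge.

(b) A flow is *oriented* if its edges are directed so that all in-degrees and out-degrees are at most one.

(c) A flow is *alternating* if it is given as a union of two disjoint matchings.

In the LOCAL model, vertices exchange unrestricted messages with their neighbors in synchronous rounds. Vertex $v$ fixes the labels of its edges at some time $T_v$, and it may continue to relay messages.

**Definition 2.** A labeling problem is *rapidly solvable* if, for each fixed $\Delta$, it has both of the following:

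(a) a deterministic $O(\log n)$-round algorithm, given distinct $O(\log n)$-bit identifiers;

(b) an almost surely correct randomized algorithm that uses independent uniform seeds in $[0,1]$ at the vertices, uses neither identifiers nor $n$, and satisfies
$$\mathbb P(T_v>t)\le C\exp(-e^{ct})\tag{1}$$
for all $G,v,t$, where $C,c>0$ depend only on $\Delta$.

The algorithm in (b) commutes with isomorphisms of seeded graphs. By a union bound, it finishes everywhere in $O(\log\log n)$ rounds with probability at least $1-1/n$.

**Theorem 1.** *Covering a simple graph of maximum degree at most $\Delta$ by $\lfloor\Delta/2\rfloor+1$ oriented flows is rapidly solvable.*

*Proof:* See Appendix B. ∎

**Theorem 2.** *Properly edge-coloring a simple graph of maximum degree at most $\Delta$ with $\Delta+1$ colors is rapidly solvable.*

*Proof:* See Appendix C. ∎

Grouping the colors in pairs gives the following.

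**Corollary 1.** *Theorem 1 also holds with "alternating" in place of "oriented".*

Theorem 2 also has a consequence for infinite graphs. By [17], a locally checkable problem with an $o(\log n)$-round randomized algorithm on graphs of maximum degree at most $\Delta$ has a Baire measurable solution on every Borel graph with that degree bound. Such graphs therefore have Baire measurable $(\Delta+1)$-edge-colorings, which improves the bound $\Delta+2$ of [18].

### B. Elementary procedures

An *auxiliary graph* is a loopless multigraph of bounded degree whose vertices are stored at vertices of $G$. Boundedly many are stored at each vertex, and adjacent ones are stored at bounded distance. All graphs in our constructions are of this kind. Let $m$ be a large absolute constant, fixed in Appendix A.

**Definition 3.** An *elementary procedure* consists of boundedly many steps of the following types.

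(a) Compute new data from a neighborhood of bounded radius, breaking ties by identifiers.

(b) Properly vertex-color an auxiliary graph of maximum degree at most $D$ with $D+1$ colors.

(c) In an auxiliary graph of maximum degree at most $m$, let each vertex of degree $m$ claim an incident edge, with no edge claimed twice.

Step (c) is sinkless orientation. Applying (b) to a power of a graph lets us simulate a sequential pass in which each operation reads and writes within bounded distance. In particular, we can choose maximal disjoint families of connected sets of bounded size.

**Proposition 1.** *A problem solved by an elementary procedure is rapidly solvable.*

*Proof:* See Appendix A. ∎

From now on, "we can find" means that an elementary procedure does so.

### C. Selection, cutting and matching

**Lemma 1.** *Let $\Gamma$ have maximum degree at most $D$. Given disjoint vertex sets of bounded diameter, each of size at least $L(D)=m^{2D}$, we can find an independent set consisting of one vertex from each.*

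*Proof:* Keep $m^{2D}$ candidates in each set. Partition the edges between candidates of different sets into $2D$ matchings, and process the matchings in turn.

Divide the surviving candidates of each set into groups of size $m$. The current matching induces a multigraph of maximum degree at most $m$ on the groups. A group of degree less than $m$ keeps one candidate that meets no edge of this multigraph. A group of degree $m$ claims an edge and keeps its own end of that edge. No edge of the matching retains both ends. After $2D$ stages, each set has one survivor. ∎

Call $X\subseteq V(\Gamma)$ *thin* if it is independent and its closed neighborhood $N[X]$ induces components of bounded size. An *extension* of $X$ is a set $Y$, disjoint from $X$, such that $X\cup Y$ is thin. The size bound may grow with each extension.

**Lemma 2.** *Let $X$ be thin in $\Gamma$, and let $\Lambda$ be a subgraph of $\Gamma$. We can find an extension $Y\subseteq V(\Lambda)$ such that each vertex of $\Lambda$ is at bounded $\Lambda$-distance from $Y$ or lies in a component of $\Lambda$ of bounded size. In particular, if $\Lambda$ has maximum degree at most two, the components of $\Lambda-Y$ have bounded size.*

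*Proof:* Let $D\geq1$ bound the degrees of $\Gamma$, and let $\rho\geq1$ bound the component sizes in $N[X]$. Let $L$ be the constant of Lemma 1 for the power $\Gamma^{\rho+3}$, and put $\ell=L(1+D\rho)$.

Choose a maximal disjoint family of $\Lambda$-connected sets of size $\ell$. For a member $S$, every component of $\Gamma[S\cap N[X]]$ has a neighbor in $S\setminus N[X]$. Hence $|S\setminus N[X]|\ge L$. By Lemma 1, select one vertex of each $S\setminus N[X]$, with pairwise distances greater than $\rho+3$. These vertices form $Y$.

The set $X\cup Y$ is independent. Each component of its closed neighborhood contains at most one vertex of $Y$, so it has bounded size. By maximality, each vertex in a component of $\Lambda$ of size at least $\ell$ is within $\Lambda$-distance $2\ell$ of $Y$. ∎

**Lemma 3.** *Let $B$ be a bipartite multigraph of maximum degree at most $d$, where $d\geq1$, whose line graph is a subgraph of $\Gamma$. Let $X$ be thin in $\Gamma$. We can find an extension $Y\subseteq E(B)$ and a matching of $B-Y$ that covers every vertex of degree $d$ in $B-Y$.*

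*Proof:* We delete successive extensions from $B$, and call a vertex *full* while its degree is $d$. First apply Lemma 2 to the line graph and delete the resulting edges. Any remaining $d$-regular component has bounded size. We give it a perfect matching by Kőnig's theorem and set it aside.

Every other full vertex is at bounded distance from a non-full vertex. Let it choose an edge toward a nearest one. This gives trees rooted at non-full vertices, with sizes at most some bounded $b$.

Choose $t$ with $q=\lfloor2^t/d\rfloor\ge db$, and put $\delta=2^t-dq<d$. Give every edge weight $q$. For each full vertex, add $+\delta,-\delta,\ldots$ along its path to the root. The weights remain nonnegative. A full vertex now has total weight $2^t$, and any other vertex has total at most $(d-1)q+db\le2^t$.

Suppose that all totals are at most $2^j$, with equality at full vertices, where $j\ge1$. At each vertex, pair the edges of odd weight, leaving at most one unpaired. The pairs form a graph $\Lambda$ of maximum degree at most two. Its cycles are even because $B$ is bipartite. Apply Lemma 2 and delete the selected edges. Add $+1$ and $-1$ alternately along each remaining component of $\Lambda$.

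The weight of a pair does not increase, and it is unchanged if neither edge was deleted. An unpaired edge occurs only at a vertex with odd total, which is less than $2^j$. All weights are now even, and halving them gives the same situation for $j-1$. At $j=0$, the edges of weight one form the required matching. ∎

## III. GFCN with local flows

### A. Stability

**Corollary 2.** *Let $G=(V,E)$ and $G'=(V,E')$ be simple graphs of maximum degree at most $\Delta$. Run the randomized rule of Theorem 1, Theorem 2 or Corollary 1 on both, with the same seeds. The expected number of vertices whose outputs differ is at most $C_\Delta|E\triangle E'|$.*

*Proof:* Let $W$ be the set of ends of edges in $E\triangle E'$. If $T_v<d_G(v,W)$ in the run on $G$, then $v$ gives the same output on $G'$. The expectation is therefore at most $|W|\sum_{t\ge0}\Delta^t\max_v\mathbb P(T_v\ge t)$. The series is bounded by (1). ∎

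Consider a GFCN whose output at a vertex depends only on the signal and flow labels within a fixed distance $h$. For a fixed signal, one edge edit then changes the output at $O_{\Delta,h}(1)$ vertices in expectation, whatever the weights and the size of the graph.

### B. Optimality

Fewer than $\Delta/2$ flows cannot cover the edges at a vertex of degree $\Delta$. The remaining case is settled by the next result.

**Proposition 2.** *Let $\Delta=2k\ge4$. For arbitrarily large $n$, there are two $n$-vertex graphs of maximum degree $\Delta$, differing in six edges, such that any covers of them by $k$ flows disagree on $\Omega(n/\Delta)$ common edges.*

*Proof:* A *block* is $K_{\Delta+1}$ minus an edge $pq$. A *chain* consists of $\ell$ blocks joined by links $q_ip_{i+1}$. Take three chains and an extra vertex $o$. In $G$, join the chains cyclically. In $G'$, join the first vertex $p_1$ of each chain to $o$.

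At a vertex of degree $2k$, each flow uses exactly two edges, and each edge lies in exactly one flow. By parity, when two edges leave a block, they lie in the same flow. Thus all links of a chain lie in one flow. In $G$ this is the same flow for all three chains. In $G'$ it is not, since that flow would have degree three at $o$. Hence at least $\ell-1$ links change. ∎

The round bounds are also optimal for $\Delta\ge3$. For Theorem 2 this is the lower bound of [5], shown in Table I. For Theorem 1, direct each edge as in the first flow containing it. Since $\lfloor\Delta/2\rfloor+1<\Delta$, no vertex of degree $\Delta$ is a sink. Finding such an orientation needs $\Omega(\log\log n)$ randomized rounds [19] and $\Omega(\log n)$ deterministic rounds [20].

**Table I.** Edge coloring of general simple graphs for fixed $\Delta\geq 3$.

| Result | Colors | Deterministic | Randomized |
|---|---|---|---|
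| [5] | $\Delta+\tilde O(\sqrt\Delta)$ | – | $\mathrm{poly}(\log\log n)$ |
| [6] | $\Delta+2$ | – | $O(\log^3n)$ |
| [9] | $\Delta+1$ | $\tilde O(\log^5n)$ | $O(\log^2n)$ |
| Theorem 2 | $\Delta+1$ | $O(\log n)$ | $O(\log\log n)$ |
| Lower bound [5] | $\le2\Delta-2$ | $\Omega(\log n)$ | $\Omega(\log\log n)$ |

## IV. Conclusion

For fixed $\Delta\ge3$, simple graphs admit local and stable covers by $k$ parallel flows exactly when $2k>\Delta$. The same tools determine the distributed complexity of Vizing's theorem for bounded degree. Our constants are far too large for practical use, and it remains to be seen whether they can be made polynomial in $\Delta$. We also leave open whether one such cover can be both oriented and alternating.

## Appendix A: Proof of Proposition 1

Split each seed into a real identifier and independent random streams. Simulating an auxiliary graph costs a bounded factor in time. Deterministic running times add under composition. For successive randomized steps with times $T'$ and $T''$,
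$$\mathbb P(T_v>2t)\le\mathbb P(T''_v>t)+(\Delta+1)^t\max_u\mathbb P(T'_u>t),$$
so (1) is preserved with new constants. It remains to implement steps (b) and (c).

**Step (b).** Linial's algorithm [4] turns a proper $N$-coloring of a bounded-degree graph into one with boundedly many colors in $O(\log^*N)$ rounds. Greedy recoloring then gives $D+1$ colors. This settles the deterministic case.

For the randomized case (compare [21]), let $N_j$ be a tower of twos of height $j$. In phase $j$, each uncolored vertex draws a label from $\{1,\ldots,N_j\}$. Those whose labels differ from the labels of their uncolored neighbors run Linial's algorithm and choose final colors greedily. After $O(j^2)$ rounds, a given vertex is uncolored with probability at most $D/N_j$. This implies (1).

**Step (c).** We adapt the algorithm of [14] so that it does not use $n$. Independently, each edge is offered to its first end, to its second end, or to neither, with probabilities $1/8,1/8,3/4$. A vertex of degree $m$ is *crowded* if fewer than three of its edges are unoffered. Each vertex of degree $m$ claims, if possible, an edge offered to it that has no crowded end. Otherwise it is *bad*.

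Every bad vertex has at least three unclaimed edges. A vertex is bad with probability at most
$$p=(7/8)^m+(m+1)\tbinom m2 4^{2-m},$$
and these events are independent for vertices at pairwise distance at least four.

A connected set of $s$ vertices containing $v$ has a subset of size $j=\lceil s/m^4\rceil$ that contains $v$, has pairwise distances at least four, and is connected in the fourth power of the graph. Such a subset is obtained greedily, and there are at most $(em^5)^j$ possibilities for it. Fix $m$ so that $em^5p\le1/2$. Then $v$ lies in a bad component of size at least $s$ with probability at most $2^{-s/m^4}$.

Form the multigraph of bad vertices and unclaimed edges, replacing an edge to a vertex that is not bad by a loop. Count loops and parallel pairs as cycles, and use identifiers to order and orient all cycles. Each bad vertex $v$ chooses the cycle $Q$ with lexicographically least key $(d(v,Q)+|Q|,\,Q)$. If $v\in Q$, it claims its outgoing edge on $Q$. Otherwise it claims the first edge of a shortest path to $Q$.

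Keys do not increase along a claimed edge, and they decrease in the second case. If two vertices claimed the same edge, they would thus lie on the same chosen cycle and have the same outgoing edge. This is impossible.

If $d(v,Q)+|Q|>3t+1$, then the ball of radius $t$ about $v$ is a tree and has at least $2^t$ vertices. So $v$ finishes in $O(1+\log s)$ rounds, where $s$ is the size of its bad component. This gives (1). For the deterministic algorithm, declare all vertices of degree $m$ bad. ∎

## Appendix B: Proof of Theorem 1

Let $\Gamma$ be the graph on the arcs of $G$, two per edge, in which arcs are adjacent when their edges are at distance at most ten. To apply Lemma 2 to edges, we represent each edge by one of its arcs. The *double cover* of $G$ has an edge $u^+v^-$ for each arc $u\to v$.

**Lemma B.1.** *Let $X$ be thin in $\Gamma$, and let $G_0\subseteq G$ have maximum degree at most $2d$. We can find an extension $Y$, consisting of arcs of $G_0$, and a partition of the edges of $G_0$ with no arc in $Y$ into $d$ oriented flows.*

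*Proof:* Pair the edges at each vertex, leaving at most one unpaired. By Lemma 2, cut the resulting trails to bounded length, and direct each one consistently. All in-degrees and out-degrees are at most $d$. Apply Lemma 3 to the corresponding subgraph of the double cover with $d,d-1,\ldots,1$, each time removing the matching and the extension. Each matching is an oriented flow. ∎

Put $k=\lfloor\Delta/2\rfloor+1$, so that all degrees are at most $2k-1$. The case $k=1$ is trivial. Call a vertex *full* if its degree is $2k-1$.

**Step 1: A provisional last flow.** Apply Lemma 3 to the double cover with $d=2k-1$, obtaining a thin set $X$ and a matching. The matching projects to a subgraph $F_0\subseteq G$ of maximum degree at most two. At most one arc of $X$ touches any vertex, so no full vertex is isolated in $F_0$. A full vertex of degree one in $F_0$ touches $X$ or lies in a one-edge component.

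Use Lemma 2 to cut the components with at least two edges to bounded size, and add the cuts to $X$. As $X$ remains independent in $\Gamma$, no full vertex becomes isolated. We now build a subgraph $F$ from disjoint edges and three-vertex paths, which we call *forks*.

(a) Give each component of even order a perfect matching.

(b) In a path of odd order with a non-full end, omit that end and match the rest.

(c) In any other path of odd order, put a fork at one end and match the rest. This fork touches $X$.

(d) Choose a maximal family of disjoint pairs of odd cycles that are joined by an edge of $G$. Give each pair a perfect matching using such an edge. In each unpaired odd cycle, take one fork and match the rest.

Then $F$ covers every full vertex, and no edge of $G$ joins two forks from (d).

**Step 2: Absorbing the leftover edges.** Apply Lemma B.1 to $G-F$ with $d=k-1$. The leftover edges are at distance greater than ten from each other and from $X$. Let $xy$ be one of them. Every fork considered below is too close to $xy$ to come from (c).

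**Case 1:** Neither $x$ nor $y$ is the center of a fork. Add $xy$ to $F$.

**Case 2:** One end, say $x$, is the center of a fork $axb$. Then $y$ is not a center, and $x$ is the only center adjacent to $a$. Add $xy$ to $F$ and remove $xa$ from $F$.

Each vertex has an incoming and an outgoing slot in each of the first $k-1$ flows. At most $2k-4$ slots at $x$ are occupied, so two are free. Choose a free slot at $x$ such that the opposite slot at $a$, in the same flow, is not occupied by $ay$. If that slot is occupied by an edge $az$, move $az$ to $F$. This is allowed because $z\neq y$ and $z$ is not a center. Now put $xa$ into the two free slots.

In both cases $F$ keeps maximum degree at most two. The affected components lie within distance four of $x$, so different leftover edges affect different components. Hence the components of $F$ remain bounded, and we can orient them to obtain the $k$-th flow. Proposition 1 completes the proof. ∎

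## Appendix C: Proof of Theorem 2

For a vertex set $S$ in a multigraph, let $e(S)$ be the number of edges inside $S$. A set is *odd* if its size is odd, and *$R$-separated* if its pairwise distances exceed $R$. We use the following result.

**Goldberg–Seymour theorem** [12]. *A loopless multigraph of maximum degree at most $r$ has a proper $(r+1)$-edge-coloring provided that*
$$2e(S)\le(r+1)(|S|-1)\quad\text{for every odd set }S.\tag{2}$$

Call $(H,Z)$ an *$r$-pair* if the vertices of the multigraph $H$ have degree at most $r+1$ in $Z$ and at most $r$ outside $Z$. Put
$$f(S)=r|S|-2e(S).$$
An odd set is *overfull* if $f(S)<r$. For odd $S$ we have $f(S)\equiv r\pmod 2$. A *hole* of a matching is an uncovered vertex of degree at least $r$.

### A. Matchings with separated holes

We recall Edmonds' search [22] for a matching $M$. It grows alternating trees from uncovered roots. The nodes of a tree are *inner* vertices and *blossoms*, and the vertices in blossoms are *outer*. A blossom, possibly a single vertex, has a perfect matching after deletion of any one vertex. All its vertices except its *base* are matched internally by $M$. The base is the root or the mate of the parent inner vertex. Every outer vertex is joined to its root by an even alternating path in its tree.

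Scanning an edge $uv$ from an outer vertex $u$ has one of the following effects.

- If $v$ is matched and outside the forest, then $v$ becomes inner and its mate becomes outer. This is a *growth* step.
- If $v$ is in another blossom of the same tree, the resulting cycle is shrunk into one blossom.
- If $v$ is outer in another tree, or is uncovered and outside the forest, there is an augmenting path.
- Otherwise nothing changes.

**Lemma C.1.** *For $r\ge2$ and $R\ge1$ there is $K\ge r$ with the following property. Let $(H,Z)$ be an $r$-pair with no overfull set of size at most $K$, where $Z$ is $(1000R+2)$-separated. We can find a matching whose set $U$ of holes is disjoint from $Z$ and such that $U\cup Z$ is $R$-separated.*

*Proof:* Put $s_0=1000R$, and measure separation in $H$. Let $T$ be the constant of Lemma 1 for $H^{s_0}$, and put $K=\max\{(2r+1)^T,(r+2)^{s_0}\}$.

Delete one edge at each vertex of degree $r+1$ to obtain $H^-$. The other ends of these edges form an $s_0$-separated set $U_0$. Call a vertex *tight* if it has degree $r$ in $H^-$. Steps 1 and 2 take place in $H^-$.

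**Step 1: A bounded forest.** Find a matching $M$ with no augmenting path of length at most $2K$. To do so, augment along a maximal disjoint family of augmenting paths of each length $1,3,5,\ldots$ in turn [23].

Run Edmonds' search from all uncovered vertices, which become outer in round zero. In round $t$, scan all edges at the vertices that became outer in round $t-1$. Allow growth steps only in rounds $1,\ldots,T$. Each tree has at most $(2r+1)^T\le K$ vertices, so no augmenting path is found and the search ends in boundedly many rounds. At the end, no edge joins two different blossoms.

We claim that if the base of a final blossom $P$ became outer in round $t$, then
$$\text{all vertices of }P\text{ became outer by round }t+|P|-1.\tag{3}$$
Indeed, a vertex $v\in P$ other than the base became outer during a scan from some $u$ that became outer one round earlier. If that scan was a shrinking step, then $u\in P$. If it was a growth step, then $v$ later ceased to be a base. This happens only when its inner mate is shrunk together with both tree neighbors, so again $u\in P$. Repeating this argument leads to the base through distinct vertices of $P$, which proves (3).

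**Step 2: Moving the uncovered vertices.** Call a blossom *closed* if all its vertices are tight and all its outside neighbors are inner. A closed blossom $P$ has $f(P)\ge r$ outgoing edges. Keep $r$ of them for each closed blossom. They form a bipartite multigraph $B$, of maximum degree at most $r$, between closed blossoms and inner vertices.

Apply Lemma 3 with $X=\emptyset$, where $\Gamma$ joins edges of $B$ at distance at most $K+s_0$ in $H$. We get a set $Y$ and a matching $N$ covering every closed blossom that is not incident with $Y$.

From each root blossom $P_0$, follow the sequence $P_0,a_1,P_1,a_2,\ldots$. Here $a_{i+1}$ is matched to $P_i$ by $N$, and $P_{i+1}$ contains the $M$-mate of $a_{i+1}$. Both maps are injective and the second never returns a root blossom. The sequences are therefore disjoint and have no repetitions. Stop at the first $j$ for which one of the following holds:

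(a) $P_j$ contains a vertex that is not tight;

(b) $P_j$ contains an end of an edge of $Y$;

(c) $|P_0|+\cdots+|P_j|\ge T$.

The sequence cannot end earlier. To see this, suppose that none of (a)–(c) holds up to $j$. By (3) and induction on $i$, all vertices of $P_i$ became outer by round $|P_0|+\cdots+|P_i|-1$. So $P_j$ was scanned while growth was allowed, and all its outside neighbors are inner. It is therefore closed and covered by $N$.

For any $i\le j$ and $v\in P_i$, we can rematch $P_0\cup\{a_1\}\cup\cdots\cup P_i$ so that only $v$ is uncovered. We use the edges of $N$ and complete the matching inside each blossom. In case (a), choose $v$ not tight. In case (b), choose the end of the edge of $Y$; these choices form an $s_0$-separated set $U_1$. For the remaining sequences, Lemma 1 gives choices that form an $s_0$-separated set $U_2$. Every hole in $H$ now lies in $U_0\cup U_1\cup U_2$.

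**Step 3: Separating the three sets and $Z$.** Let $u$ be a hole in a set $W$ of at most $K$ vertices, and suppose that $N[W]$ contains at most one vertex of $Z$. Run Edmonds' search in $H$ from $u$ alone. Stop upon finding an augmenting path, an outer vertex of degree less than $r$, or an outer vertex outside $W$.

One of these must occur. Otherwise the search ends with $p$ inner vertices and $p+1$ blossoms inside $W$. The blossoms send at least $r(p+1)$ edges to the inner vertices, whose degrees sum to at most $rp+1$. This contradicts $r\ge2$.

Switching along the alternating path found covers $u$ and changes the matching only within distance two of $W$. It creates at most one new hole, which is outside $W$. We call this *pushing $u$ out of $W$*.

Put $A_0=Z$ and $s_i=s_0/10^i$. For $i=0,1,2$, suppose that $A_i\supseteq Z$ is $s_i$-separated and that every hole lies in $(A_i\setminus Z)\cup U_i\cup\cdots\cup U_2$. Write $s=s_{i+1}$. Whenever a hole $u\in U_i$ is within distance $s$ of some $a\in A_i$, push it out of the ball of radius $s$ about $a$. These operations are disjoint. A new hole is at distance $s+1$ or $s+2$ from $a$, and within $2s+2$ of $u$.

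Add the new holes and the unmoved holes of $U_i$ to $A_i$. Since $A_i$ and $U_i$ are both $10s$-separated, the resulting set $A_{i+1}$ is $s$-separated. At the end, all holes lie in $A_3\setminus Z$, and $s_3=R$. ∎

### B. Contracting overfull sets

**Lemma C.2.** *Let $(H,Z)$ be an $r$-pair in which $Z$ is $K^{r+1}$-separated. We can partition $V(H)$ into connected odd parts of size at most $K^r$ such that:*

(a) *contracting the parts gives a multigraph $H^*$ with no overfull set of size at most $K$;*

(b) *for each part $C$ and each odd $A\subsetneq C$, we have $f(A)\ge f(C)+2$.*

If $|C|>1$, taking $A$ to be a single vertex gives $f(C)\le r-2$. As $C$ contains at most one vertex of $Z$, at most $f(C)+1\le r-1$ edges leave $C$.

*Proof:* Start with singletons. In each round, contract a maximal disjoint family of inclusion-minimal overfull sets of size at most $K$ in the current multigraph. We follow the process for $r+1$ rounds.

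To keep the rounds local, we consider only connected sets. This loses nothing. If an odd set has $f<r$ and at least two components, then either an odd component is overfull, or an even component has $f<0$. A component here corresponds to a connected set of at most $K^{r+1}$ vertices of $H$. It has at most one vertex of degree $r+1$, so $f\ge-1$, and $f$ is even on even sets. Minimal overfull sets are therefore connected.

We prove (b) by induction on the rounds. For subsets $A,B$ of a set containing at most one vertex of $Z$, counting edges gives
$$f(A\cup B)+f(A\cap B)\le f(A)+f(B),\tag{4}$$
$$f(A\setminus B)+f(B\setminus A)\le f(A)+f(B)+2.\tag{5}$$
Let $C=\bigcup_{i\in S}C_i$ be a new part, and let $f^*$ denote $f$ in the current multigraph. For $S'\subseteq S$,
$$f\Big(\bigcup_{i\in S'}C_i\Big)=f^*(S')-\sum_{i\in S'}\big(r-f(C_i)\big),\tag{6}$$
and each summand is nonnegative.

Let $A\subsetneq C$ be odd, and treat in turn each $C_i$ that $A$ splits. If $|A\cap C_i|$ is odd, replace $A$ by $A\cup C_i$. By (4) and induction, $f$ strictly decreases. Otherwise replace $A$ by $A\setminus C_i$. By (5) and induction, $f$ does not increase. We end with $\bigcup_{i\in S'}C_i$ for an odd $S'\subseteq S$.

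If $S'=S$, a strict decrease has occurred. If $S'\ne S$, minimality gives $f^*(S')\ge r>f^*(S)$, and (6) shows that the final value exceeds $f(C)$. In both cases the original set has $f(A)>f(C)$, and parity gives (b).

By maximality, a part created in round $t\ge2$ contains one created in round $t-1$. By (b), it has $f\le r-2t$. Since $f\ge-1$ on parts, nothing is created in round $r+1$. This proves (a) and the size bound. ∎

### C. Coloring a contracted part

A *quotient* of $G$ is a loopless multigraph whose vertices are disjoint subsets of $V(G)$ of bounded diameter. Its edges are distinct edges of $G$ that join the corresponding subsets.

A *repeat* at a vertex is a pair of incident edges of the same color. A *near-coloring* of a quotient is an edge coloring with at most one repeat at each vertex, such that the two edges of each repeat have no common end in $G$. A near-coloring of $G$ itself is proper.

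**Lemma C.3.** *Let $(H,Z)$ and a part $C$ with $|C|>1$ be as in Lemma C.2, where $H$ is a quotient satisfying (2). Suppose the edges leaving $C$ are colored from $\{1,\ldots,r+1\}$, and one of the following holds:*

(a) *their colors are distinct;*

(b) *their colors are distinct except for one pair with no common end in $G$, and all vertices of $C$ have degree at most $r$.*

*Then the coloring extends to the edges inside $C$ with at most one repeat in total at the vertices of $C$, and the edges of that repeat have no common end in $G$. If (a) holds and all degrees in $C$ are at most $r$, no repeat is needed.*

*Proof:* Identify all vertices outside $C$ into one vertex $w$, obtaining a multigraph $J$ with $\deg w\le r-1$. The *pattern* of a coloring is the partition of the edges at $w$ into color classes. Since we can permute colors, it suffices to realize the prescribed pattern.

Let $A\subset C$ be nonempty and even. By Lemma C.2(b), $2e(C)-2e(C\setminus A)\ge r|A|+2$. Hence
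$$2e_J(A\cup\{w\})=2\sum_{v\in A}\deg v-2e(C)+2e(C\setminus A)\le r|A|.$$
As $|A|\ge2$, the multigraph $J$ satisfies (2), even after one more edge is added at $w$. If all degrees in $C$ are at most $r$, the Goldberg–Seymour theorem colors $J$ properly. This proves the last assertion. Two situations remain.

In the first, (a) holds and some $z_0\in C$ has degree $r+1$. Choose an edge $e_0=yz_0$ inside $C$. Color $J-e_0+yw$ properly by the Goldberg–Seymour theorem. Let $\gamma$ be the color of the added edge, and discard that edge.

In the second, (b) holds with repeated pair $g_1,g_2$. Color $J$ properly, and let $\alpha,\gamma$ be the colors of $g_1,g_2$. Let $y$ be the end of $g_2$ in $C$, and recolor $g_2$ with $\alpha$. If $y$ has no other edge of color $\alpha$, or if that edge is $g_1$, we are done. Otherwise that edge is some $e_0=yz_0$ inside $C$, and we uncolor it. Now $z_0$ misses $\alpha$ and at least one more color.

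In both situations only $e_0$ is uncolored and the pattern is correct. The coloring is proper at every vertex of $C$, and every vertex of $C$ misses a color. Both $y$ and $w$ miss $\gamma$.

We grow a Vizing fan $e_i=yz_i$, in which the color $\tau_i$ of $e_{i+1}$ is missing at $z_i$. To *shift to $j$* means to give $e_i$ the color $\tau_i$ for all $i<j$ and to uncolor $e_j$. On reaching $e_t$, use the first applicable case below. The stopping rules ensure that $z_0,\ldots,z_{t-1}$ are distinct vertices of $C$, so a shift preserves properness.

**Case 1:** $t\ge1$, and $e_{t-1}$ and $e_t$ end at different vertices of $G$ inside $y$. Shift to $t-1$ and give $e_{t-1}$ the color $\tau_{t-1}$. Since $z_{t-1}\ne z_t$, this creates one permitted repeat, at $y$.

**Case 2:** $z_t$ misses $\gamma$. This includes $z_t=w$. Shift to $t$ and give $e_t$ the color $\gamma$.

**Case 3:** $z_t=z_s$ for some $s<t$. Since Case 1 never occurred, $e_s$ and $e_t$ have the same end in $G$ inside $y$. As $G$ is simple, their ends inside $z_t$ differ. One of them, say $e_j$, therefore has no common end in $G$ with the edge of color $\gamma$ at $z_t$. Shift to $j$ and give $e_j$ the color $\gamma$. This creates one permitted repeat, at $z_t$.

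If none of these applies, choose a color $\tau_t$ missing at $z_t$. In the second situation, choose $\tau_0\ne\alpha$.

**Case 4:** $y$ misses $\tau_t$. Shift to $t$ and give $e_t$ this color.

**Case 5:** $\beta=\tau_t$ is missing at some $z_s$ with $s<t$. Take $s$ minimal. Then $\tau_i\notin\{\beta,\gamma\}$ for all $i<t$ with $i\neq s$. The edges colored $\beta$ or $\gamma$ form a subgraph of maximum degree at most two, since $w$ misses $\gamma$. Exchanging the two colors on a component preserves the pattern. The vertices $y,z_s,z_t$ have degree one in this subgraph.

If $z_s$ is not in the component of $y$, put $j=s$. Otherwise $z_t$ is not in that component, and we put $j=t$. Exchange the colors on the component of $z_j$. The fan up to $e_j$ remains valid, and $z_j$ now misses $\gamma$. Shift to $j$ and give $e_j$ the color $\gamma$.

If no case applies, let $e_{t+1}$ be the edge of color $\tau_t$ at $y$. The colors $\tau_i$ are distinct, so the process stops. In the second situation no fan edge has color $\alpha$, because $z_0$ misses $\alpha$ and Case 5 would apply first. Thus, if Case 2 recolors an edge at $w$, it replaces a color used once there by an unused color. The pattern is preserved in every case. ∎

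### D. The induction

We prove the following for every $r\ge1$.

**Claim.** *There is $R_r$ with the following property. Let $(H,Z)$ be an $r$-pair, where $H$ is a quotient satisfying (2) and $Z$ is $R_r$-separated. Then we can find a near-coloring of $H$ with $r+1$ colors that has no repeat at any vertex of $Z$ of degree at most $r$.*

For $r=1$, take $R_1=2$. Each component has at most two edges, and we color it properly.

Let $r\ge2$. Put $R=\max\{R_{r-1},r\}$, take $K$ from Lemma C.1, and put $R_r=(1000R+3)K^{r+1}$. Apply Lemma C.2, and let $Z^*$ be the image of $Z$ in $H^*$. Then $(H^*,Z^*)$ is an $r$-pair and $Z^*$ is $(1000R+2)$-separated. Lemma C.1 gives a matching $M$ of $H^*$ with hole set $U$. Put
$$H'=H^*-M,\qquad Z'=Z^*\cup U.$$
This is an $(r-1)$-pair, and $Z'$ is $R$-separated.

Condition (2) for $r-1$ says that $f(S)\ge r$ for every odd $S$ in $H'$. In $H'$ the function $f$ is nonnegative and additive over components, so we may assume that $S$ is connected. If $|S|\le K$, use Lemma C.2(a). Otherwise $S$ contains a connected set of $r+1$ vertices. At least $r$ of these lie outside $Z'$ and have degree at most $r-1$. Hence $f(S)\ge r$.

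By induction, near-color $H'$ with $r$ colors, and give $M$ the color $r+1$. Since $U\cap Z^*=\emptyset$, a vertex of $Z^*$ of degree at most $r$ in $H^*$ has degree at most $r-1$ in $H'$. It therefore has no repeat. This applies in particular to every part of size greater than one that meets $Z$.

Consequently, each part of size greater than one satisfies (a) or (b) of Lemma C.3. The parts have bounded size, so we can extend the coloring into all of them by exhaustive search. A part containing a vertex of $Z$ of degree at most $r$ contains no vertex of degree $r+1$, so it receives no repeat. This proves the claim.

Finally, take $H=G$, $Z=\emptyset$ and $r=\Delta$, where we may assume $\Delta\geq1$. For a set $S$ of size $s$, simplicity gives
$$2e(S)\le\min\{s(s-1),\Delta s\}\le(\Delta+1)(s-1),$$
so (2) holds. The claim gives a near-coloring of $G$ with $\Delta+1$ colors, which is a proper coloring. Proposition 1 completes the proof. ∎
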